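# Square-Root Law for the Expressive Advantage of Quantum-Enhanced Feature Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum and classical feature maps both yield universal approximators, so universality does not measure what a quantum feature space gains. We determine the largest possible gain over all classes of Lipschitz functions of $d$ variables that are closed under permutations of the variables. If any $N$-qubit feature map approximates such a class with bounded observables, then $O(\sqrt{Nd})$ randomly chosen input coordinates also suffice, at an arbitrarily small constant loss of accuracy. Up to a logarithm, this bound is attained at every polynomial scale of $N$. We identify the whole region of possible qubit and bit costs and prove the same bound for robust classification. We also show that a fixed product encoding doubles the interaction order that a feature space of a given size can represent.

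---

A quantum feature map stores an input $\boldsymbol x$ in a quantum state, and a trained measurement extracts a prediction from it [1,2]. The attraction is that a few qubits may retain enough about a high-dimensional input to serve many different prediction tasks.

Goto, Tran, and Nakajima [3] asked whether such models match or exceed the expressivity of classical ones. They proved the universal approximation property, bounded the error in terms of the number of qubits, and found a rate in the number of observables equal to that of classical networks. Later work established further universality theorems and rates [4–6], as well as qubit lower bounds for particular targets [7]. These results leave open how much more a quantum feature space can express than the best classical one of the same size.

Communication complexity provides examples of an advantage [8–10]. For Boolean hidden matching on $d$ bits, $O(\log d)$ qubits replace $\Theta(\sqrt d)$ bits [9]. For parities on disjoint blocks of size $k$, the lower bounds are $\Omega(d^{1-1/k})$ bits [11] and $\Omega(d^{1-2/k})$ qubits [12]. The closest work to ours is by Bun, Doriguello, Kallaugher, and Voronova [13]. They settled a conjecture of Ref. [14] by extending these bounds to every fixed block predicate, and they explain the exponents by comparison with random subsampling. Their theorems concern problems built from disjoint blocks of constant size. Another line of work limits quantum speedups for functions that are themselves symmetric [15–18]. Such functions depend only on a histogram or a joint histogram, which excludes most learning targets.

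In this Letter, we bound the advantage without assuming any block structure, degree bound, or symmetry of the individual targets. We require only that the targets be Lipschitz and that the class as a whole have no preferred ordering of the coordinates. The encoding and the measurement are arbitrary.

*Quantum feature framework.—* Let $\mathcal X=[0,1]^d$. A *feature map of size* $N\ge1$ is a map

$$\rho(\boldsymbol x)=\bigoplus_\omega p_\omega\,\rho_\omega(\boldsymbol x),$$

where each $\rho_\omega(\boldsymbol x)$ is an $N$-qubit density matrix. The finite random seed $\omega$ is independent of $\boldsymbol x$ and is available to the readout at no cost. The map is *classical* if all its matrices are diagonal. It is then an arbitrary randomized encoding into $N$ bits.

As in Ref. [3], the output is a linear combination of expectation values,

$$f(\boldsymbol x)=\operatorname{Tr}[O\rho(\boldsymbol x)],\qquad O=\sum_i w_iO_i .\tag{1}$$

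We require $\|O\|\le1$. Without such a bound, $2N$ bits reproduce any $N$-qubit model through an informationally complete measurement, and the cost is hidden in the number of shots. With the bound, shots are counted: $R$ runs on $N$ qubits, followed by any processing with output in $[-1,1]$, form a model of size $RN$.

*Admissible classes and their costs.—* We scale the cube to unit diameter by setting $\operatorname{dist}(\boldsymbol x,\boldsymbol y)=\|\boldsymbol x-\boldsymbol y\|_2/\sqrt d$. We call $g$ *Lipschitz* if $|g(\boldsymbol x)-g(\boldsymbol y)|\le\operatorname{dist}(\boldsymbol x,\boldsymbol y)$. Other constants are handled by rescaling.

A class $\mathcal G$ of Lipschitz functions $\mathcal X\to[-1,1]$ is *admissible* if $g\circ\pi\in\mathcal G$ for every $g\in\mathcal G$ and every coordinate permutation $\pi$. Examples are the bounded Lipschitz members of isotropic smoothness classes, of the polynomials of a given degree, and of any network architecture with a fully connected first layer.

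We compare three costs.

- $Q_\varepsilon(\mathcal G)$ is the least size of a single feature map for which every $g\in\mathcal G$ has an output (1) with $\|f-g\|_\infty\le\varepsilon$.
- $B_\varepsilon(\mathcal G)$ is the same quantity for classical feature maps.
- $S_\varepsilon(\mathcal G)$ is the least $s\ge1$ for which every $g\in\mathcal G$ has an $s$-sampler with $\mathbb E|Y-g(\boldsymbol x)|\le\varepsilon$ for all $\boldsymbol x$.

Here an *$s$-sampler* is a randomized rule that sees the positions and values of a uniformly random set of $s$ coordinates and outputs $Y\in[-1,1]$.

Rounding the sampled values gives, for $0<\eta\le1/2$,

$$Q_\varepsilon\le B_\varepsilon,\qquad B_{\varepsilon+\eta}\le\lceil\log_2(1/\eta)\rceil\,S_\varepsilon .\tag{2}$$

In our normalization the rate of Ref. [3] reads $O(d/N)$. It concerns $N\gtrsim d$, where the rounded input fits in a classical register. An advantage that grows with $d$ at fixed accuracy must therefore occur at $N\ll d$.

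*Square-root law.—* Throughout, $C$ denotes a constant that may change between occurrences. It is universal unless stated otherwise. All proofs are in the Supplementary Material.

**Result 1 (Square-root law).** *For every admissible class $\mathcal G$, every $\varepsilon\ge0$, and every $0<\eta\le1/2$,*

$$S_{\varepsilon+\eta}(\mathcal G)\le C\eta^{-10}\sqrt{d\,Q_\varepsilon(\mathcal G)} .\tag{3}$$

*For classical feature maps,*

$$S_{\varepsilon+\eta}(\mathcal G)\le C\eta^{-16}B_\varepsilon(\mathcal G).\tag{4}$$

At fixed accuracy, Eqs. (2) and (3) give $Q/d\gtrsim(B/d)^2$. Thus a quantum feature space can at most square the classical compression ratio. A class that needs $\Omega(d)$ bits needs $\Omega(d)$ qubits. A class representable with polylogarithmically many qubits can be evaluated from $\sqrt d\,\operatorname{polylog}d$ raw coordinates. Moreover, every lower bound against random subsampling becomes a lower bound against all quantum encodings.

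Both hypotheses are needed for Eq. (3). The parity of the rounded coordinates is symmetric and fits in one bit, but cannot be estimated by subsampling. A single Lipschitz function also fits in the bias of one bit, although it can require $\Omega(d^{1-1/k})$ samples for any fixed $k$ (Lemma S5).

The proof first reduces the cube to a product of finite groups. An entropy argument then shows that, after slight input noise, $\sqrt\rho$ is close to a matrix polynomial of degree $O(N)$. A character on $i$ coordinates can connect two monomials only if one of them contains at least half of those coordinates. For randomly placed coordinates this has probability at most $(CN/d)^{i/2}$, which is the source of the square root. Finally, averaging over the noise rate controls the components that permutations do not randomize.

*Classification capability.—* The law also holds when the model is only required to be correct near prescribed regions.

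**Result 2 (Robust classification).** *Let $0<\delta,\mu\le1$. Consider a family of pairs $(\mathcal K_+,\mathcal K_-)$ of nonempty subsets of $\mathcal X$ that is closed under coordinate permutations. Suppose that one feature map of size $N$ has, for each pair, an output (1) with $\pm f(\boldsymbol x)\ge\mu$ whenever $\operatorname{dist}(\boldsymbol x,\mathcal K_\pm)\le\delta$. Then each pair has a sampler with at most $C(\mu\delta)^{-10}\sqrt{Nd}$ coordinates that labels every point of $\mathcal K_+\cup\mathcal K_-$ correctly with probability at least $2/3$.*

*Parallel scenario.—* Let $\mathcal A_k$ consist of all Lipschitz functions $\mathcal X\to[-1,1]$ of interaction order $k$, that is, sums of terms that each depend on at most $k$ coordinates. The terms may overlap arbitrarily.

**Result 3 (Doubling of the interaction order).** *Fix $k\ge2$ and $0<\varepsilon<1/(8k)$. As $d\to\infty$,*

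$$B_\varepsilon(\mathcal A_k)=\Theta(d^{1-1/k}),\qquad \Omega(d^{1-2/k})\le Q_\varepsilon(\mathcal A_k)\le O(d^{1-1/\lceil k/2\rceil}\log d).$$

Up to a logarithm, order $2k$ therefore costs as many qubits as order $k$ costs bits. All pairwise-interaction models fit in $O(\log d)$ qubits.

The lower bounds are familiar from hidden hypermatching [11,12]. The upper bounds extend those for disjoint blocks [13] to the entire class. The quantum encoding follows the parallel scenario of Ref. [3]: each coordinate weakly excites its own subsystem, and the product state is compressed to its low-excitation subspace.

*Attainable advantages.—* Call $(\beta,\alpha)$ *attainable* if some sequence of admissible classes has $Q_\varepsilon=d^{\beta+o(1)}$ and $B_\varepsilon=d^{\alpha+o(1)}$ for all sufficiently small fixed $\varepsilon>0$.

**Result 4 (Region of quantum advantage).** *The closure of the set of attainable pairs is the triangle*

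$$0\le\beta\le\alpha\le\frac{1+\beta}{2}.$$

*For every $\beta\in[0,1)$, there are admissible classes with $Q_\varepsilon=d^{\beta+o(1)}$ and $B_\varepsilon=\Omega\big(\sqrt{d\,Q_\varepsilon/\log d}\big)$.*

*Conclusion.—* For Lipschitz classes with no preferred ordering of the variables, we have determined how far quantum feature spaces can exceed classical ones at fixed accuracy. The comparison concerns the size of the feature space, and the classical readout need not be computationally efficient. It does not cover encodings that are themselves trained on the target, as in data re-uploading. The best dependence on $\eta$ remains open.

---

# Supplementary Material

## I. Sampling a symmetrized quantum model

Results 1 and 2 follow from one statement.

**Theorem S1.** *Let $\rho$ be a feature map of size $N$. For each coordinate permutation $\pi$, let $O_\pi$ be an observable of norm at most one, and put*

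$$G(\boldsymbol x)=\mathbb E_\pi\operatorname{Tr}[O_\pi\rho(\pi\boldsymbol x)].$$

*For $0<\eta\le1/2$ there is an $s$-sampler with $s\le C\eta^{-10}\sqrt{Nd}$ and the following property. For all Lipschitz functions $g_\pm$ with $g_-\le G\le g_+$ and all $\boldsymbol x$, the expected distance from its output to $[g_-(\boldsymbol x),g_+(\boldsymbol x)]$ is at most $7\eta$. If $\rho$ is classical, one can take $s\le C\eta^{-16}N$.*

If $d<40\eta^{-8}N$, both bounds permit reading all coordinates and returning $G(\boldsymbol x)$. We therefore assume $d\ge40\eta^{-8}N$ and set

$$m=\lceil\eta^{-4}\rceil,\qquad L=\lceil N\eta^{-4}\rceil,\qquad n=\lfloor d/m\rfloor-1 .$$

Then $n\ge8L$ and $2m/d\le\eta^2$.

### A. Reduction to a product of groups

Draw a uniform coordinate permutation $\tau$. Cut $\tau\boldsymbol x$ into blocks $0,1,\dots,n$ of length $m$ and a remainder. Let $\boldsymbol x^*$ be block $0$ in sorted order, and let $\Gamma$ be the symmetric group on $m$ letters. Define $\iota:\Gamma^n\to\mathcal X$ by

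$$\iota(u)=\tau^{-1}(\boldsymbol 0,u_1\boldsymbol x^*,\dots,u_n\boldsymbol x^*,\boldsymbol 0).$$

Let $\hat u_j\in\Gamma$ carry the sorted version of block $j$ to block $j$, with ties broken by a fixed rule. It is determined by that block alone.

The $\ell^1$ distance between two sorted blocks is $m$ times the $L^1[0,1]$ distance between their empirical distribution functions. At each point these functions have the same mean, and each has variance at most $1/(4m)$. Since all coordinates lie in $[0,1]$,

$$\mathbb E_\tau\operatorname{dist}(\boldsymbol x,\iota(\hat u))^2\le 2m/d+m^{-1/2}\le2\eta^2 .\tag{S1}$$

Fix $\tau$ and $\boldsymbol x^*$ until Sec. I F. An element $\gamma=(\gamma_1,\dots,\gamma_n;\sigma)$ of $\Gamma^n\rtimes\mathfrak S_n$ acts by $(\gamma u)_j=\gamma_ju_{\sigma^{-1}(j)}$. There is a coordinate permutation $\tilde\gamma$ with $\iota(\gamma u)=\tilde\gamma\iota(u)$ for all $u$. Put

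$$\varrho(u)=\bigoplus_\pi\frac{\rho(\pi\iota(u))}{d!},\qquad A_\gamma=\bigoplus_\pi O_{\pi\tilde\gamma}.$$

Treating $\pi$ as part of the seed, $\varrho$ has size $N$. Also $\|A_\gamma\|\le1$, and for every $\gamma$ and $u$,

$$G(\iota(u))=\operatorname{Tr}[A_\gamma\varrho(\gamma u)].\tag{S2}$$

If $u$ and $u'$ differ in $\ell$ places, then

$$|g_\pm(\iota(u))-g_\pm(\iota(u'))|\le\sqrt{\ell/n}.\tag{S3}$$

### B. A square root of low degree

We use the orthogonal decomposition $f=\sum_{T\subseteq[n]}f_T$ for the uniform measure on $\Gamma^n$ [19, Chap. 8]. Here $f_T$ depends only on the coordinates in $T$ and has mean zero in each of them. The degree of $f$ is the largest $|T|$ with $f_T\ne0$.

The noise operator $\mathsf T_r$ keeps each coordinate with probability $r$ and otherwise resamples it. Thus $\mathsf T_rf=\sum_Tr^{|T|}f_T$.

For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the trace and Hilbert–Schmidt norms. Approximation by low-degree squares under an entropy bound appears, with a different argument, in Ref. [20]. We use the entropy form of the Stroock–Varopoulos inequality.

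**Lemma S1.** *There are $t\in(0,\eta^2)$ and a Hermitian matrix function $\Phi$ of degree at most $L$ such that*

$$\mathbb E\|\Phi\|_2^2\le1,\qquad \mathbb E\|\Phi^2-\mathsf T_{e^{-t}}\varrho\|_1\le\eta .$$

*If $\varrho$ is diagonal, so is $\Phi$.*

*Proof.—* Let $\varrho_t=\mathsf T_{e^{-t}}\varrho$ and $E(t)=-\mathbb E\operatorname{Tr}[\varrho_t\ln\varrho_t]$. The function $E$ is continuous. It exceeds the entropy of the seed by an amount between $0$ and $N\ln2$. For $t>0$, all $\varrho_t(u)$ have the same support. We work on this support, where $E$ is differentiable. By the mean value theorem, $E'(t)\le N/\eta^2$ for some $t\in(0,\eta^2)$.

Let $u^j$ be $u$ with coordinate $j$ resampled. Differentiation and the symmetry between $u$ and $u^j$ give

$$E'(t)=\frac12\sum_j\mathbb E\operatorname{Tr}\big[(\varrho_t(u)-\varrho_t(u^j))(\ln\varrho_t(u)-\ln\varrho_t(u^j))\big].$$

For positive definite matrices $A$ and $B$,

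$$\operatorname{Tr}[(A-B)(\ln A-\ln B)]\ge4\|\sqrt A-\sqrt B\|_2^2 .$$

Indeed, expanding both sides in the two eigenbases reduces this to the scalar inequality $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$. With $\Psi=\sqrt{\varrho_t}$, we obtain

$$N/\eta^2\ge2\sum_j\mathbb E\|\Psi(u)-\Psi(u^j)\|_2^2=4\sum_T|T|\,\mathbb E\|\Psi_T\|_2^2 .$$

Take $\Phi=\sum_{|T|\le L}\Psi_T$. Then $\mathbb E\|\Phi\|_2^2\le1$ and $\mathbb E\|\Phi-\Psi\|_2^2\le\eta^2/4$. The claim follows from $\|\Phi^2-\Psi^2\|_1\le\|\Phi-\Psi\|_2(\|\Phi\|_2+\|\Psi\|_2)$ and Cauchy–Schwarz. ∎

Define

$$F(u)=\mathbb E_\gamma\operatorname{Tr}[A_\gamma\Phi(\gamma u)^2].$$

This function has degree at most $2L$. For every $u$, the point $\gamma u$ is uniform, and noise commutes with $\gamma$. Equation (S2) and Lemma S1 therefore give the pointwise bounds

$$|F|\le1,\qquad |F-\mathsf T_{e^{-t}}(G\circ\iota)|\le\eta .\tag{S4}$$

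### C. The estimator

We estimate a polynomial by rescaling the sampled variables, as in Ref. [21]. Let $J\subseteq[n]$ contain each index independently with probability $p$. For a multilinear polynomial $f$ on $\mathbb R^n$, expansion around $\boldsymbol1$ gives

$$\mathbb Ef(\boldsymbol 1_J/p)=f(\boldsymbol1),\qquad \operatorname{Var}f(\boldsymbol 1_J/p)=\sum_{T\ne\emptyset}\Big(\frac{1-p}{p}\Big)^{|T|}(\partial_Tf(\boldsymbol1))^2 .\tag{S5}$$

Let $\lambda$ be $1-2\eta^2$ plus the sum of $2L$ independent uniform variables on $[0,\eta^2/(2L)]$. Then $\lambda\in I=[1-2\eta^2,1-\eta^2]$. For a fixed $u\in\Gamma^n$, put

$$Y=\sum_{T\subseteq J}p^{-|T|}\,\mathbb E[\lambda^{|T|}]\,F_T(u).$$

Computing $Y$ requires only the $u_j$ with $j\in J$. Its mean is $\mathbb E_\lambda\mathsf T_\lambda F(u)$. Since $1-\lambda e^{-t}\le3\eta^2$, Eqs. (S3) and (S4) imply

$$g_-(\iota(u))-3\eta\le\mathbb EY\le g_+(\iota(u))+3\eta .\tag{S6}$$

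To bound the variance, define

$$h(\boldsymbol r)=\sum_TF_T(u)\prod_{j\in T}r_j,\qquad v_j(\lambda)=\big(\partial_Th(\lambda\boldsymbol1)\big)_{|T|=j}.$$

Applying Eq. (S5) to $\mathbb E_\lambda h(\lambda\boldsymbol r)$ gives

$$\operatorname{Var}Y=\sum_{j=1}^{2L}\Big(\frac{1-p}{p}\Big)^{j}\big\|\mathbb E_\lambda[\lambda^jv_j(\lambda)]\big\|^2 .\tag{S7}$$

Let $V_j$ be the Euclidean space indexed by the $j$-subsets of $[n]$. Define $\mathsf D:V_j\to V_{j-1}$ by $(\mathsf Dv)_T=\sum_{l\notin T}v_{T\cup\{l\}}$, with $\mathsf D=0$ on $V_0$. Let $\Pi_i$ project $V_i$ onto $\ker\mathsf D$, whose elements we call harmonic.

For $i\le n/2$, this kernel is an irreducible representation of $\mathfrak S_n$ of dimension $\binom ni-\binom n{i-1}$ [22]. For $i\le n/4$, the dimension is at least $\frac12\binom ni$. In that range, Schur's lemma gives

$$\mathbb E_\sigma\|\Lambda(\sigma c)\|^2\le2\,\mathbb E_{|T|=i}\|\Lambda e_T\|^2\tag{S8}$$

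for every harmonic unit vector $c$ and every linear map $\Lambda$ from $V_i$ to a Hilbert space. Here $e_T$ is a standard basis vector.

### D. Harmonic components

Set $\kappa=C\eta^{-4}\sqrt{L/n}$ in general and $\kappa=C\eta^{-6}L/n$ in the classical case, with $C$ sufficiently large.

**Lemma S2.** *For $0\le i\le2L$ and $\lambda\in I$, we have $\|\Pi_iv_i(\lambda)\|^2\le\kappa^i$.*

*Proof.—* The case $i=0$ follows from $|F|\le1$, so let $i\ge1$.

For $b\in\{0,1\}^n$, the value $h(b)$ is the mean of $F$ after replacing $u_j$ by $z_j$ wherever $b_j=0$, with $z$ uniform in $\Gamma^n$. Write $y=(y^0,y^1)=(\gamma z,\gamma u)$. For each value of the permutation part $\sigma$ of $\gamma$, the pair $y$ is uniform. Hence $y$ is independent of $\sigma$. Since $u$ is fixed, $(y,\sigma)$ determines $\gamma$. Consequently,

$$h(b)=\mathbb E_y\mathbb E_\sigma\operatorname{Tr}[A_{y,\sigma}\Phi_y(\sigma b)^2],\qquad \Phi_y(b)=\Phi(y_1^{b_1},\dots,y_n^{b_n}).$$

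Give $b$ independent Bernoulli$(\lambda)$ coordinates. Put $\zeta=\sqrt{\lambda(1-\lambda)}$, so that $\zeta^2\ge\eta^2/2$. The functions $\chi_T=\prod_{j\in T}(b_j-\lambda)/\zeta$ form an orthonormal basis, and $|\chi_T|\le\zeta^{-|T|}$.

Below, norms of functions of $b$ are $L^2$ norms, with the Hilbert–Schmidt norm on matrices. Let $P_\ell$ project onto degree $\ell$. The function $\Phi_y$ has degree at most $L$, and $\mathbb E_y\|\Phi_y\|^2\le1$.

Let $c\in V_i$ be a harmonic unit vector, and put $H_c=\sum_Tc_T\chi_T$. Since $v_i(\lambda)_T=\zeta^{-i}\mathbb E_b[h\chi_T]$,

$$\langle c,v_i(\lambda)\rangle=\zeta^{-i}\,\mathbb E_y\mathbb E_\sigma W_{y,\sigma},\qquad W_{y,\sigma}=\langle\Phi_y,A_{y,\sigma}H_{\sigma c}\Phi_y\rangle .\tag{S9}$$

*General case.* Fix $y$ and write $\phi_\ell=P_\ell\Phi_y$. Multiplication by $A_{y,\sigma}H_{\sigma c}$ is self-adjoint and changes the degree by at most $i$. Multiplication by $A_{y,\sigma}$ alone is a contraction that preserves degrees. Therefore

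$$|W_{y,\sigma}|\le2\sum_{\ell\le L}\ \sum_{\ell-i\le\ell'\le\ell}\|\phi_{\ell'}\|\,\|P_{\le\ell}H_{\sigma c}\phi_\ell\| .\tag{S10}$$

Let $|T|=i$ and $|R|=\ell$. Every character in the expansion of $\chi_T\chi_R$ contains $T\triangle R$. Thus $P_{\le\ell}(\chi_T\chi_R)=0$ unless $|T\cap R|\ge i/2$. Writing $\phi_\ell=\sum_{|R|=\ell}\hat\phi_R\chi_R$, we get

$$\|P_{\le\ell}\chi_T\phi_\ell\|^2\le\zeta^{-2i}\sum_{R:\,|T\cap R|\ge i/2}\|\hat\phi_R\|_2^2 .$$

For a uniform $T$, a union bound gives $\Pr(|T\cap R|\ge i/2)\le2^i(L/n)^{i/2}$. By Eq. (S8),

$$\mathbb E_\sigma\|P_{\le\ell}H_{\sigma c}\phi_\ell\|^2\le2^{i+1}\zeta^{-2i}(L/n)^{i/2}\|\phi_\ell\|^2 .$$

The sum of $\|\phi_{\ell'}\|\|\phi_\ell\|$ over the pairs in Eq. (S10) is at most $(i+1)\|\Phi_y\|^2$. Averaging over $y$ and maximizing over $c$ yields

$$\|\Pi_iv_i(\lambda)\|^2\le8(i+1)^2\,2^i\zeta^{-4i}(L/n)^{i/2}\le\kappa^i .$$

*Classical case.* We use the following form of hypercontractivity [19, Theorem 10.21]. If every atom of each factor of a product measure has probability at least $\vartheta$, then a real function $f$ of degree $\ell$ satisfies

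$$\|f\|_q\le\big(\sqrt{q-1}\,\vartheta^{1/q-1/2}\big)^\ell\|f\|_2\qquad(q\ge2).$$

Here we may take $\vartheta=\eta^2$.

Let $\phi$ be a diagonal entry of $\Phi_y$, and let $H$ have degree $i$ and unit norm. Apply Hölder's inequality with $q=1+2L/i$ and $q'=1+i/(2L)$:

$$|\mathbb E[H\phi^2]|\le\|H\|_q\|\phi\|_{2q'}^2\le\Big(\frac{2L}{i\vartheta}\Big)^{i/2}\Big(1+\frac iL\Big)^L\vartheta^{-L/q}\|\phi\|^2 .$$

Since $L/q\le i/2$, this shows that $\|P_i(\phi^2)\|\le(e/\vartheta)^i(2L/i)^{i/2}\|\phi\|^2$. Equation (S8) and $\binom ni\ge(n/i)^i$ now give

$$\mathbb E_\sigma\big|\mathbb E_b[H_{\sigma c}\phi^2]\big|\le\sqrt2\,(e/\vartheta)^i(2L/n)^{i/2}\|\phi\|^2 .$$

The diagonal entries of $A_{y,\sigma}$ lie in $[-1,1]$. Summing over them in Eq. (S9) gives

$$\|\Pi_iv_i(\lambda)\|^2\le2\zeta^{-2i}(e/\vartheta)^{2i}(2L/n)^i\le\kappa^i .\qquad∎$$

### E. The remaining components

The other components of $v_j$ are determined by derivatives of harmonic components with respect to $\lambda$. This is why we randomize $\lambda$.

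**Lemma S3.** *For $1\le j\le2L$, we have $\|\mathbb E_\lambda[\lambda^jv_j(\lambda)]\|^2\le(e\kappa)^j$.*

*Proof.—* Let $\mathsf U$ be the adjoint of $\mathsf D$. On $V_i$ one has $\mathsf{DU}-\mathsf{UD}=n-2i$. For harmonic $z\in V_i$, induction gives

$$\mathsf{DU}^az=a(n-2i-a+1)\,\mathsf U^{a-1}z .$$

It follows that each $v\in V_j$ is an orthogonal sum $\sum_a\mathsf U^az_{j-a}$ with $z_i\in V_i$ harmonic. For $i=j-a$,

$$\Pi_i\mathsf D^av=c_az_i,\qquad\|\mathsf U^az_i\|^2=c_a\|z_i\|^2,\qquad c_a=a!\prod_{l=0}^{a-1}(n-2i-l).$$

Since $j\le n/4$, we have $c_a\ge a!(n/2)^a$. Hence

$$\|v\|^2\le\sum_{a=0}^j\frac{(2/n)^a}{a!}\|\Pi_{j-a}\mathsf D^av\|^2 .\tag{S11}$$

Take $v=\mathbb E_\lambda[\lambda^jv_j(\lambda)]$, and let $w$ be the density of $\lambda$. Multilinearity of $h$ gives $\mathsf D^av_j=(d/d\lambda)^av_{j-a}$. Integration by parts, with distributional derivatives, yields

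$$\Pi_{j-a}\mathsf D^av=(-1)^a\int(\lambda^jw)^{(a)}\,\Pi_{j-a}v_{j-a}(\lambda)\,d\lambda .\tag{S12}$$

A sum of $l$ independent uniform variables on an interval of length $\Delta$ has a unimodal density. Its maximum is at most $\sqrt2/(\Delta\sqrt l)$ by Ball's cube-slicing theorem [23]. The derivative of this density is therefore a measure of total variation at most $2\sqrt2/(\Delta\sqrt l)$.

For $1\le b\le2L$, split the $2L$ summands of $\lambda$ into $b$ groups, each of size at least $L/b$, and differentiate each convolution factor once. With $\Delta=\eta^2/(2L)$, this shows that $w^{(b)}$ is a measure on $I$ of total variation at most $(6\sqrt{bL}/\eta^2)^b$.

By the Leibniz rule, for $a\le j$ the total variation of $(\lambda^jw)^{(a)}$ is at most

$$\big(j+6\sqrt{jL}/\eta^2\big)^a\le\big(7\sqrt{jL}/\eta^2\big)^a .$$

Combining Eqs. (S11) and (S12) with Lemma S2 gives

$$\|v\|^2\le\sum_{a=0}^j\frac{j^a}{a!}\Big(\frac{98L}{\eta^4n}\Big)^a\kappa^{j-a}\le(e\kappa)^j ,$$

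because both choices of $\kappa$ are at least $98L/(\eta^4n)$. ∎

### F. Completion of the proof

Choose $p=\min\{1,2e\kappa/\eta^2\}$. Equation (S7) and Lemma S3 give $\operatorname{Var}Y\le\eta^2$ for every $u$.

The procedure draws $\tau$ and $J$. If $|J|>2pn$, it reads nothing and outputs $0$. By Chebyshev's inequality this has probability at most $1/(pn)\le\eta$. Otherwise, it reads block $0$ and the blocks in $J$, computes $Y$ at $u=\hat u$, and clips the result to $[-1,1]$.

The interval $[g_-(\boldsymbol x),g_+(\boldsymbol x)]$ contains $G(\boldsymbol x)\in[-1,1]$. Clipping therefore cannot increase the distance to it, and $0$ is at distance at most one from it. By Eq. (S1), Eq. (S6), and the variance bound, the expected distance is at most

$$\sqrt2\,\eta+3\eta+\eta+\eta<7\eta .$$

At most $3mpn\le Cm\kappa n/\eta^2$ coordinates are read. In general this is at most

$$C\eta^{-6}\sqrt{mLd}\le C\eta^{-10}\sqrt{Nd}.$$

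In the classical case it is at most $C\eta^{-8}mL\le C\eta^{-16}N$.

Finally, the set of coordinates read has a permutation-invariant law that does not depend on $\boldsymbol x$. Padding it at random to the fixed size $s=\min\{d,\lfloor3mpn\rfloor\}$ makes it uniform. A sampler can thus run the procedure by drawing $(\tau,J)$ from its conditional law given the padded set. This proves Theorem S1. ∎

## II. Proof of Results 1 and 2

*Proof of Result 1.—* Take a feature map of size $Q_\varepsilon$, or a classical one of size $B_\varepsilon$. Given $g\in\mathcal G$, let $O_\pi$ be the observable that approximates $g\circ\pi^{-1}$. Then $g-\varepsilon\le G\le g+\varepsilon$. Apply Theorem S1 with $\eta/7$ in place of $\eta$. ∎

*Proof of Result 2.—* Let $O_\pi$ be $\delta/2$ times the observable for $(\pi\mathcal K_+,\pi\mathcal K_-)$. Then $|G|\le\delta/2$ everywhere, and $\pm G\ge\mu\delta/2$ within distance $\delta$ of $\mathcal K_\pm$. Hence

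$$\frac{\mu\delta}2-\operatorname{dist}(\boldsymbol x,\mathcal K_+)\le G(\boldsymbol x)\le-\frac{\mu\delta}2+\operatorname{dist}(\boldsymbol x,\mathcal K_-).$$

Both outer functions are Lipschitz. Apply Theorem S1 with $\eta=\mu\delta/42$. By Markov's inequality, the output fails to have the correct sign on $\mathcal K_\pm$ with probability at most $14\eta/(\mu\delta)=1/3$. ∎

## III. Coherent encoding and cycle functions

Our quantum upper bounds use weak coherent states, a standard resource in quantum communication [24]. Norms of derivative tensors are Euclidean.

**Lemma S4.** *Let $\boldsymbol y:\mathcal X\to\mathbb R^D$ satisfy $\|\boldsymbol y(\boldsymbol x)\|_2^2\le d$, and let $\theta>0$ and $0<\eta\le1/2$. There is a feature map of size $O\big((1+\theta d/\eta^2)\log(D+1)\big)$ with the following property. Let $P(\boldsymbol y',\boldsymbol y)=P(\boldsymbol y,\boldsymbol y')$ be any real polynomial such that, at every $\boldsymbol y=\boldsymbol y(\boldsymbol x)$,*

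$$|P(\boldsymbol y,\boldsymbol y)|\le1,\qquad \mathcal V:=\sum_{a\ge1}\frac{\|\nabla_{\boldsymbol y'}^aP(\boldsymbol y,\boldsymbol y)\|^2}{a!\,\theta^a}\le\eta^2 .$$

*Then some output (1) is uniformly within $4\eta$ of $P(\boldsymbol y(\boldsymbol x),\boldsymbol y(\boldsymbol x))$.*

*Proof.—* Let $|\psi\rangle$ be the $D$-mode coherent state of amplitude $\sqrt\theta\,\boldsymbol y$. Let $\hat P$ be the normally ordered operator $P(\hat{\boldsymbol a}^\dagger/\sqrt\theta,\hat{\boldsymbol a}/\sqrt\theta)$, which is symmetric. Then

$$\hat P|\psi\rangle=P(\hat{\boldsymbol a}^\dagger/\sqrt\theta,\boldsymbol y)|\psi\rangle .$$

For multi-indices $\boldsymbol l$, the vectors $(\hat{\boldsymbol a}^\dagger-\sqrt\theta\boldsymbol y)^{\boldsymbol l}|\psi\rangle$ are orthogonal and have squared norms $\boldsymbol l!$. Taylor expansion gives $\|(\hat P-P(\boldsymbol y,\boldsymbol y))\psi\|^2=\mathcal V$.

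Let $E_K$ project onto at most $K$ excitations. As $K\to\infty$, the vector $E_K\hat PE_K\psi$ converges to $\hat P\psi$, uniformly for bounded $\boldsymbol y$. Choose $K$ so that the difference has norm at most $\eta$. Clip the spectrum of $E_K\hat PE_K$ to $[-1,1]$ and call the result $A$. Clipping moves no eigenvalue farther from $P(\boldsymbol y,\boldsymbol y)$, so

$$|\langle\psi|A|\psi\rangle-P(\boldsymbol y,\boldsymbol y)|\le2\eta .$$

Put $t=\lceil\theta d/\eta^2\rceil$. The mean excitation number is at most $\theta d$, so $\|E_t\psi\|^2\ge1-\eta^2$. The normalized state $E_t\psi$ is therefore within $2\eta$ of $\psi$ in trace norm. It does not depend on $P$ and lies in a space of dimension at most $(D+1)^t$. Use it as the feature state, with observable $E_tAE_t$. ∎

From now on, constants may depend on $k$ and $\varepsilon$.

For classical upper bounds we use Eq. (S5) with $d$ variables. An unbiased estimator with sufficiently small variance at sampling probability $p$ yields $B_\varepsilon=O(1+pd)$. To see this, discard samples larger than a large constant times $pd$, pad and clip as in Sec. I F, and apply Eq. (2). If a prescribed $p$ exceeds one, all coordinates are read.

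We now define the extremal classes. Fix $k\ge2$ and positive integers $M,\Delta$ with $kM\Delta^2\le d$. Put $r=\lfloor d/(kM\Delta^2)\rfloor$, so that $d/2\le kM\Delta^2r\le d$. Write $\xi_i=2x_i-1$.

Form $\Delta\times\Delta$ matrices $X_{c,l}$ for $c\in[M]$ and $l\in[k]$. Each entry is the average of its own bundle of $r$ variables $\xi_i$. Define

$$g(\boldsymbol x)=\frac1{4kM\Delta^k}\sum_{c=1}^M\operatorname{Tr}(X_{c,1}X_{c,2}\cdots X_{c,k}).\tag{S13}$$

We have $|g|\le1/(4k)$ and $|\partial g/\partial x_i|\le1/(2kM\Delta^2r)\le1/d$. Thus the permutations of $g$ form an admissible class $\mathcal C\subseteq\mathcal A_k$.

**Lemma S5.** *For fixed $0<\varepsilon<1/(8k)$, both $S_\varepsilon(\mathcal C)$ and $B_\varepsilon(\mathcal C)$ are $\Theta(\Delta M^{1-1/k})$, and $Q_\varepsilon(\mathcal C)=\Omega(M^{1-2/k})$. For even $k$, also $Q_\varepsilon(\mathcal C)=O(M^{1-2/k}\log d)$. The sampling lower bound holds for the single function $g$.*

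*Proof.—* View the variables as edges of a multigraph with $M$ components. Each component has $k$ cyclically ordered classes of $\Delta$ vertices. Layer $l$ joins every vertex of class $l$ to every vertex of the next class by $r$ parallel edges.

*Lower bounds.* Give the vertices independent uniform signs. Set each edge variable to the product of its endpoint signs, and multiply the first layer of every component by a common $b\in\{\pm1\}$. Fix the unused coordinates. Then $g=b/(4k)$.

Suppose that every cycle of sampled edges has an even number of first-layer edges. The sampled first-layer edges then form a cut of the sampled graph. Reversing the vertex signs on one side of the cut shows that the sampled values have the same law for both values of $b$.

A cycle with an odd number of first-layer edges has an odd number in every layer, so its length is at least $k$. There are at most $kM(2\Delta r)^\ell$ cycles of length $\ell$. A uniform $s$-set therefore contains such a cycle with probability at most

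$$kM\sum_{\ell\ge k}(2\Delta rs/d)^\ell .$$

This is at most $1/2$ when $s$ is below a small constant times $dM^{-1/k}/(\Delta r)=\Theta(\Delta M^{1-1/k})$. The mean error is then at least $1/(8k)$. This proves the sampling lower bound for every $\varepsilon<1/(8k)$. Equation (4), with $\varepsilon+\eta<1/(8k)$, gives the lower bound on $B_\varepsilon$.

For $Q_\varepsilon$, restrict the feature map to inputs that are constant on bundles. Every permutation of bundles comes from a permutation of coordinates. The restricted map thus approximates the class with $r=1$ in dimension $d_0=kM\Delta^2$. Equation (3) in that dimension gives

$$Q_\varepsilon=\Omega\big(\Delta^2M^{2-2/k}/d_0\big)=\Omega(M^{1-2/k}).$$

*Upper bounds.* Fix $a\ge1$ layers that together touch $a'$ vertex classes. Consider sets $T$ with one edge in each of these layers and none elsewhere. At most $M\Delta^{a'}r^a$ of them have a nonzero derivative $\partial_Tg$ with respect to $\boldsymbol\xi$. Each such derivative has magnitude at most $(M\Delta^{a'}r^a)^{-1}$. Hence

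$$\sum_T(\partial_Tg)^2\le(M\Delta^{a'}r^a)^{-1}.\tag{S14}$$

Derivatives involving two edges of the same layer vanish.

We always have $a'\ge a$. By Eq. (S5), replacing $\xi_i$ by $\xi_i1_{i\in J}/p$ gives an unbiased estimator with variance at most

$$2^kM^{-1}\max_{1\le a\le k}(p\Delta r)^{-a}.$$

Taking $p\Delta r$ to be a large constant times $M^{-1/k}$ proves the upper bounds on $S_\varepsilon$ and $B_\varepsilon$.

For even $k$, apply Lemma S4 with $\boldsymbol y=\boldsymbol\xi$ and $\eta=\varepsilon/4$. In Eq. (S13), insert $\boldsymbol y'$ in the odd layers and $\boldsymbol y$ in the even layers. Let $P$ be the average of this polynomial and the one with $\boldsymbol y$ and $\boldsymbol y'$ exchanged. Derivatives in $\boldsymbol y'$ involve layers of only one parity, so $a\le k/2$ and $a'=2a$. Equation (S14) gives

$$\mathcal V\le2^kM^{-1}\max_{1\le a\le k/2}(\theta\Delta^2r)^{-a}.$$

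Take $\theta\Delta^2r$ to be a large constant times $M^{-2/k}$. Then $\mathcal V\le\eta^2$ and $\theta d=O(M^{1-2/k})$. The same feature map serves every permutation of $g$. ∎

## IV. Proof of Result 3

The lower bounds follow from Lemma S5 with $\Delta=1$ and $M=\lfloor d/k\rfloor$.

For the upper bounds, let $q=\lceil2/\varepsilon\rceil$ and round each coordinate to $\{0,1/q,\dots,1\}$. This changes $g\in\mathcal A_k$ by at most $\varepsilon/2$. For $1\le l\le q$, let $y_{i,l}(\boldsymbol x)$ indicate that $x_i$ rounds to $l/q$. Then $\|\boldsymbol y(\boldsymbol x)\|_2^2\le d$, and $\boldsymbol y(\boldsymbol x)$ is a vertex of

$$\mathcal Y=\Big\{\boldsymbol y\ge0:\ \sum_ly_{i,l}\le1\text{ for all }i\Big\}.$$

For $\boldsymbol y\in\mathcal Y$, let the $z_i$ be independent, equal to $l/q$ with probability $y_{i,l}$ and to $0$ otherwise. The polynomial $\tilde g(\boldsymbol y)=\mathbb Eg(\boldsymbol z)$ has degree at most $k$ and is affine in each row $\boldsymbol y_i$. Let $\tilde g_j$ be its homogeneous part of degree $j$.

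**Lemma S6.** *For $a\ge1$ and $\boldsymbol y\in\mathcal Y$, we have $\|\nabla^a\tilde g_j(\boldsymbol y)\|^2\le C/d$.*

*Proof.—* We use Markov's polynomial inequality: a polynomial of degree at most $k$ that is bounded by $R$ on $[0,1]$ has derivative bounded by $2k^2R$ there. It extends to vector values by applying linear functionals. Also, the norm of a function that is affine in each row attains its maximum on $\mathcal Y$ at a vertex.

*First derivatives.* Fix a grid point $\boldsymbol z$. Let $\ell_i(x_i)$ be the change in $g(\boldsymbol z)$ when $z_i$ is replaced by $x_i$. Let $g_t(\boldsymbol x)$ be the mean of $g$ when each $z_i$ is independently replaced by $x_i$ with probability $t$.

The function $g_t(\boldsymbol x)$ is Lipschitz in $\boldsymbol x$ and has degree at most $k$ in $t$. Its derivative at $t=0$ is $\sum_i\ell_i(x_i)$. By Markov's inequality, this sum has Euclidean Lipschitz constant at most $2k^2/\sqrt d$.

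Fix $l$. Each $\ell_i$ has an interior point of differentiability $x_i$ with $|\ell_i'(x_i)|\ge|\ell_i(l/q)-\ell_i(0)|$. Evaluating the gradient at $(x_i)_i$ gives

$$\sum_i|\ell_i(l/q)-\ell_i(0)|^2\le4k^4/d .$$

These differences are the derivatives $\partial\tilde g/\partial y_{i,l}$ at the vertex representing $\boldsymbol z$. Hence $\|\nabla\tilde g\|^2\le C/d$ on $\mathcal Y$.

*Higher derivatives.* Let $H$ be a Euclidean-valued polynomial of degree at most $k$, affine in each row, with $\|H\|\le R$ on $\mathcal Y$. Fix a vertex and a level $l\in\{0,\dots,q\}$. Let $\delta_i^l$ be the change in $H$ when row $i$ is set to level $l$.

Every subset sum of the $\delta_i^l$ is a derivative of $H$ along a segment in $\mathcal Y$, so its norm is at most $2k^2R$. Every signed sum then has norm at most $4k^2R$. Averaging over signs gives $\sum_i\|\delta_i^l\|^2\le16k^4R^2$. Since $\partial H/\partial y_{i,l}=\delta_i^l-\delta_i^0$, we obtain $\|\nabla H\|\le CR$ on $\mathcal Y$.

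Iteration gives $\|\nabla^a\tilde g\|^2\le C/d$ for $1\le a\le k$. Finally,

$$\nabla^a\tilde g(t\boldsymbol y)=\sum_{j\ge a}t^{j-a}\nabla^a\tilde g_j(\boldsymbol y)\qquad(0\le t\le1).$$

The coefficients of a polynomial of degree at most $k$ are bounded by a constant times its maximum on $[0,1]$, which proves the lemma. ∎

For the classical bound, multiply row $i$ by $1_{i\in J}/p$ in $\tilde g$. At a vertex of $\mathcal Y$, the nonzero derivatives in Eq. (S5) are distinct entries of the tensors $\nabla^a\tilde g$. The variance is therefore at most $Cp^{-k}/d$. Taking $p$ to be a large constant times $d^{-1/k}$ gives $B_\varepsilon=O(d^{1-1/k})$.

For the quantum bound, write each $\tilde g_j$ as a symmetric $j$-linear form. Insert $\boldsymbol y'$ in $\lceil j/2\rceil$ arguments and $\boldsymbol y$ in the others, symmetrize in $(\boldsymbol y',\boldsymbol y)$, and sum over $j$. The resulting polynomial satisfies $P(\boldsymbol y,\boldsymbol y)=\tilde g(\boldsymbol y)$.

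The tensor $\nabla^a_{\boldsymbol y'}P(\boldsymbol y,\boldsymbol y)$ vanishes for $a>\lceil k/2\rceil$. Otherwise it is a linear combination of the $\nabla^a\tilde g_j(\boldsymbol y)$ with coefficients in $[0,1]$. Lemma S6 gives

$$\mathcal V\le\frac Cd\sum_{a=1}^{\lceil k/2\rceil}\theta^{-a}.$$

Apply Lemma S4 with $\eta=\varepsilon/8$ and with $\theta$ a large constant times $d^{-1/\lceil k/2\rceil}$. The feature map does not depend on $g$ and has size $O(d^{1-1/\lceil k/2\rceil}\log d)$. ∎

## V. Proof of Result 4

Equations (2) and (3) give $1\le Q_\varepsilon\le B_\varepsilon$ and $B_{2\varepsilon}=O(\sqrt{d\,Q_\varepsilon})$. Every attainable pair therefore lies in the triangle.

Conversely, let $0\le\beta<\alpha\le(1+\beta)/2$. For a sufficiently large even $k$, the numbers

$$\nu_1=\frac{\beta}{1-2/k},\qquad\nu_2=\alpha-\nu_1\Big(1-\frac1k\Big)$$

are nonnegative. They satisfy $\nu_1+2\nu_2=2\alpha-\beta\le1$.

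For large $d$, choose integers $M=\Theta(d^{\nu_1})$ and $\Delta=\Theta(d^{\nu_2})$ with $kM\Delta^2\le d$. Lemma S5 gives $Q_\varepsilon=d^{\beta+o(1)}$ and $B_\varepsilon=\Theta(d^\alpha)$ for every fixed $0<\varepsilon<1/(8k)$. These pairs are dense in the triangle.

If $\beta<1$ and $\alpha=(1+\beta)/2$, then $M\Delta^2=\Theta(d)$. The same lemma gives

$$B_\varepsilon=\Theta\Big(\sqrt{d\,M^{1-2/k}}\Big)=\Omega\Big(\sqrt{d\,Q_\varepsilon/\log d}\Big).\qquad∎$$
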